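\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}

\title{Observers of linear order for uniformly observable systems\\ with constant dynamics or a regular cascade structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observers that converge under uniform observability alone usually propagate a matrix equation, so their order is quadratic in the state dimension $n$. This paper shows that linear order suffices when the state matrix is constant and the output matrix is bounded, measurable, and known only causally. Given the observability constants and any decay rate, a smooth periodic observer with $8n+6$ states attains that rate. A nonperiodic version needs no such constants and converges faster than every exponential. Both are linear in the measurement and use $6n+4$ states to generate their gains. Among observers of this form, $n-1$ gain states are necessary for large rates in the worst case. Gain states can be removed, for all observability constants, exactly when the state matrix has no eigenvalue in the open right half-plane or at most one in the closed right half-plane. The designs with known constants extend to uniformly regular cascades, and yield an observer without gain dynamics for integrator chains with range measurements. The arbitrary-rate construction reduces the number of integrators at the price of long transients and high internal precision.
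\end{abstract}

\noindent\emph{Keywords:} Uniform observability; Observer order; Persistence of excitation; Riccati observers

\section{Introduction}

In localization from directions or ranges, and in adaptive estimation, the output matrix of the estimation model is itself a measured signal. The observer gain must then be computed online from the past of that signal. Under uniform observability (UO), the standard solution is the Riccati equation of \citet{KB61}; see \citet{HS17} for its use in localization. It adds $n(n+1)/2$ states to the $n$ states of the estimate. Recently, \citet{Berkane26} identified two classes of linear time-varying (LTV) systems whose UO can be decided without forming the Gramian: constant real-spectrum dynamics with a time-varying output, and uniformly regular cascades. The observer to which these tests lead is still a Riccati observer. This raises the question of whether the same structure allows the matrix equation to be removed from the observer, with no strengthening of the excitation condition.

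The designs known to us that guarantee an arbitrary rate for every UO output matrix have quadratic order. They include the regressor extension of \citet{Kreisselmeier77}, the Kalman-like observers of \citet{BCC89}, and the recent algebraic observers of \citet{YOZBP26}. \citet{TSSHP22} restrict the Riccati equation to the modes that need correction, which leaves an order quadratic in the number of those modes.

Constant gains are known to suffice in particular cases. The gradient estimator for a constant parameter converges under persistence of excitation (PE) \citep{Anderson77}, although its worst-case rate stays bounded as the gain increases \citep{CMP21}. For an input matrix multiplied by one scalar PE signal, \citet{CCLS08} construct constant stabilizing gains for neutrally stable systems and the double integrator. \citet{CS10} extend this to eigenvalues with nonpositive real parts, and show in dimension two that the attainable rate can be bounded.

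Lower bounds for streaming computation suggest that quadratic size is inherent in fast estimation. One-pass linear regression requires quadratically many bits \citep{DKS19}, and a limited bit budget limits the convergence rate for Gaussian regressors \citep{SSV19,OpenAI26}. For real-valued states, a continuous summary that supports exact updates of a ridge-regression estimate needs as many coordinates as the usual sufficient statistics \citep{Alvarez26}. Continuity is the obstacle here. A smooth differential equation can neither interleave the digits of several numbers nor round all its data to a grid.

This paper shows that quadratic order is nevertheless unnecessary for constant dynamics, with any spectrum, and for uniformly regular cascades.

The first contribution is a smooth observer with $8n+6$ states for a constant state matrix and a bounded measurable output matrix. When the UO constants are known, it attains any prescribed exponential rate. Without them, a nonperiodic version converges faster than every exponential. The construction rests on a continuous alternative: one observation window either allows an additional entry of a stored matrix to be rounded, or reveals the required state coordinate directly, so that the matrix can be discarded. For observers that are linear in the measurement, a lower bound shows that the worst-case number of gain states must grow linearly with the number of modes to be corrected.

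The second contribution identifies the state matrices for which no gain states are needed, whatever the given UO constants. They are those with no eigenvalue in the open right half-plane or at most one in the closed right half-plane. For them, a gain $PC(t)^\top$ with constant $P$ gives exponential convergence. For every other state matrix, there are UO constants for which no linear filter of any order, scheduled by time and the current output matrix, gives a uniform exponential bound.

The two designs with known constants transfer to uniformly regular cascades, provided that the coupling and its required derivatives are available. The transfer adds only the dimension of the measured subsystem. General time-varying state matrices are outside the scope of these results.

Section~2 defines the observers under consideration. Section~3 treats constant dynamics, Section~4 treats cascades, and Section~5 applies the results to range measurements. Appendices~\ref{app:main}--\ref{app:cascade} contain the longer proofs.

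\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $|v|_\infty$ for the largest absolute entry of a vector, $e_i$ for the canonical basis vectors, and $\col(\cdot)$ for vertical stacking. Eigenvalues are counted with algebraic multiplicity. Bounds on measurable signals and differential equations hold almost everywhere. The class $\mathcal C_b^k$ consists of the functions whose derivatives through order $k$ are continuous and bounded. The letter $c$ denotes positive constants that may change between occurrences.

\section{Uniform observability and observer order}

Consider
\begin{equation}\label{eq:sys}
 \dot x=Ax,\qquad y=C(t)x,\qquad x\in\R^n,\quad y\in\R^{n_y},
\end{equation}
where $A$ is constant, $n_y\geq1$ is fixed, and $C$ is measurable and bounded on $[0,\infty)$.

\begin{defn}[UO class]
For $\delta,\mu,M>0$, the \emph{class} $\U_A(\delta,\mu,M)$ is the set of measurable $C$ with $\|C(t)\|\leq M$ and
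\begin{equation}\label{eq:uo}
 \frac1\delta\int_0^\delta e^{A^\top s}C(t+s)^\top C(t+s)e^{As}\,ds\succeq\mu I_n,\qquad t\geq0.
\end{equation}
The pair $(A,C)$ is UO if $C$ belongs to some class.
\end{defn}

A bounded measurable $C$ is PE on a subspace $E$ if there are $\delta,\mu>0$ such that $\delta^{-1}\int_t^{t+\delta}\|C(s)v\|^2ds\geq\mu\|v\|^2$ for all $t\geq0$ and $v\in E$. For real spectrum, this notion gives an exact test for the hypothesis used below.

\begin{lem}[Eigenspace test; {\citealp[Section~3]{Berkane26}}]\label{lem:berkane}
Let $A$ have real spectrum and let $C$ be bounded and measurable. Then $(A,C)$ is UO exactly when $C$ is PE on each eigenspace of $A$.
\end{lem}

An observer is designed from $A$, and possibly from a class, and receives $C(t)$ and $y(t)$ online. We consider systems of the form
\begin{equation}\label{eq:observer}
 \dot g=f(t,g,C),\qquad
 \dot\ell=F(t,g,C)\ell+L(t,g,C)y,\qquad
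 \hat x=H(t,g)\ell,
\end{equation}
where $C$ stands for the current value $C(t)$. The maps $f,F,L,H$ are continuous, $f$ is locally Lipschitz in $g$ (locally uniformly in its other arguments), and solutions are required to exist for all $t\geq0$ for the output matrices under consideration. We write $\tilde x:=x-\hat x$.

\begin{defn}[Order and rate]
The \emph{gain order} of \eqref{eq:observer} is $\dim g$, and its \emph{order} is $\dim g+\dim\ell$. It has \emph{rate} $\alpha\geq0$ on a class $\U$ if there is $c>0$ such that, starting from $g(0)=0$ and $\ell(0)=0$,
\begin{equation}\label{eq:rate}
 \|\tilde x(t)\|\leq ce^{-\alpha t}\|x(0)\|,\qquad t\geq0,\quad C\in\U,\quad x(0)\in\R^n.
\end{equation}
\end{defn}

A Riccati observer has this form, with $g=P-P(0)$ and $\ell=\hat x$. Its gain order is $n(n+1)/2$ and its order is $n(n+3)/2$. Gain order zero describes linear parameter-varying filters of arbitrary dimension. The explicit dependence on $t$ cannot contain a precomputed Riccati solution, because the same maps must serve every $C$ in the class.

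\section{Constant dynamics}

The main result gives observers with the structure
\begin{equation}\label{eq:linear-order}
 \begin{aligned}
 \dot g&=f(t,g,C), && g\in\R^{6n+4},\\
 \dot a&=F_a(t,g)a+L_a(t,g,C)(y-C\hat x),\qquad && a\in\R^{n+2},\\
 \dot{\hat x}&=A\hat x+K(t)a, && \hat x\in\R^n.
 \end{aligned}
\end{equation}
This is a special case of \eqref{eq:observer}, of order $8n+6$. The vector $X:=\col(\tilde x,a)$ satisfies a homogeneous linear equation whose coefficients do not depend on $x$.

\begin{thm}[Observers of linear order]\label{thm:main}
Let $A\in\R^{n\times n}$ be any constant matrix.
\begin{enumerate}
\item[(a)] For every class $\U=\U_A(\delta,\mu,M)$ and every $\alpha>0$, there is an observer \eqref{eq:linear-order} with $\mathcal C^\infty$ coefficients, periodic in $t$, such that
\begin{equation}\label{eq:ues}
 \|X(t)\|\leq ce^{-\alpha(t-s)}\|X(s)\|,\qquad t\geq s\geq0,
\end{equation}
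for every $C\in\U$ and every initial state. The constant $c$ is uniform over $\U$ and over bounded sets of $g(0)$. The matrices $F_a,L_a,K$ are bounded for $\|C\|\leq M$.
\item[(b)] There is an observer \eqref{eq:linear-order} with $\mathcal C^\infty$ coefficients, depending only on $A$ and $n_y$, such that $e^{\alpha t}\tilde x(t)\to0$ for every $\alpha>0$, every initial state, and every bounded measurable $C$ for which $(A,C)$ is UO.
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. If $A$ has real spectrum, Lemma~\ref{lem:berkane} shows that the single observer in (b) converges for every bounded measurable output matrix that is PE on each eigenspace. For $A=0$, the theorem gives a parameter estimator with $8n+6$ integrators and an arbitrary rate under PE.

\begin{rem}[Disturbances]\label{rem:iss}
Additive disturbances in the state and output equations do not affect $g$, and they enter the equation for $X$ through bounded matrices. By \eqref{eq:ues} and variation of constants, the error of the observer in (a) is input-to-state stable with respect to both. No such claim is made for (b), whose coefficients are not bounded in time.
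\end{rem}

\begin{rem}[Cost of the construction]
The order $8n+6$ is below that of the Riccati observer for $n\geq14$. However, one cycle of the observer lasts $O(n^3)$ observation windows, so the constant in \eqref{eq:ues} is large. The gain state also encodes a finely rounded matrix and must be realized with correspondingly high precision. The theorem concerns the number of integrators and offers no saving in bits or arithmetic operations.
\end{rem}

\subsection{A continuous rounding step}

While $\hat x$ is not being corrected, $\theta:=e^{-At}\tilde x$ is constant. For any chosen $u\in\R^n$, integration over one window with $n+1$ states produces
\begin{equation}\label{eq:probe}
 w=Su,\qquad \sigma=w^\top\theta,
\end{equation}
where $S$ is a weighted Gramian. It is not stored, and it changes from one window to the next. On a bounded time interval, all that is known in advance is that it belongs to a set
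\[
 \mathcal S:=\{S=S^\top:\ s_-I_n\preceq S\preceq s_+I_n\},\qquad 0<s_-\leq s_+.
\]
A matrix $W$ formed from $n$ suitable rows $w^\top$ would determine $\theta$, and a close approximation of $W$ is enough.

Fix a mesh $h>0$ with $s_+/h$ an integer. Let $Y_k$ be the set of $n\times n$ matrices with entries in $[-s_+,s_+]$, at most $k$ of which lie outside the grid $h\mathbb Z$. The set $Y_n$ is a finite union of $n$-dimensional cubes, so it embeds in $\R^{2n+1}$ however small $h$ is. Inserting a new entry maps $Y_{n-1}$ into $Y_n$. To continue, one must return to $Y_{n-1}$, and a cube has no continuous retraction onto its boundary. Radial projection, as in the deformation argument of \citet{FF60}, fails at one point of each cube. The next lemma uses a new measurement to place the points of failure where $W$ is no longer needed.

\begin{lem}[Rounding or direct recovery]\label{lem:round}
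Let $\eps\in(0,1/2]$ and $i\in\{1,\ldots,n\}$. There are continuous maps
\[
 u:Y_n\to\R^n,\qquad \vartheta:Y_n\times\R^n\to[0,1],\qquad \pi:\{\vartheta>0\}\to Y_{n-1},
\]
with $\|u\|\leq3\sqrt n/s_-$, that have the following properties.
\begin{enumerate}
\item[(i)] The matrix $\pi(W,w)$ retains every entry of $W$ that lies on the grid. Each other entry stays in the closed grid interval that contains it.
\item[(ii)] If $S\in\mathcal S$, $w=Su(W)$, and $\vartheta(W,w)<1$, then $\|w-e_i\|<\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Each cube of $Y_n$ is obtained by letting $n$ entries range over grid intervals and fixing the others on the grid. Rescale these $n$ entries to coordinates $v\in[-1,1]^n$, and define
\[
 u:=\frac3{s_-}\min\{1,4-4|v|_\infty\}\,v,\qquad
 \phi:=\min\{1,\max\{0,4|v|_\infty-2\}\},
\]
\[
 v^*:=\phi v+(1-\phi)(w-e_i),\qquad
 \vartheta:=\min\{1,\|v^*\|/\eps\}.
\]
For $v^*\neq0$, let $\pi$ be the boundary point of the cube with coordinates $v^*/|v^*|_\infty$. On the boundary of the cube, these formulas give $u=0$, $\vartheta=1$, and $\pi=W$. Distinct cubes meet only along their boundaries, so the maps are well defined and continuous, and (i) holds.

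Let $w=Su(W)$. If $|v|_\infty\geq3/4$, then $v^*=v$. If $1/2\leq|v|_\infty\leq3/4$, then $u=3v/s_-$ and
\[
 v^\top(w-e_i)\geq3\|v\|^2-\|v\|\geq\|v\|^2.
\]
In both cases $v^\top v^*\geq\|v\|^2$, so $\|v^*\|\geq1/2$ and $\vartheta=1$. Thus $\vartheta<1$ forces $|v|_\infty<1/2$. There $v^*=w-e_i$, which proves (ii).
\end{proof}

The observer attaches a weight to its stored matrix and multiplies it by $\vartheta$ at each rounding step. The weight that is lost goes to the number $\sigma$ in \eqref{eq:probe}. By (ii), this happens only when $\sigma$ already approximates $\theta_i$. The number of steps does not depend on the accuracy, which is why the rate can be made arbitrary.

\subsection{The number of gain states}

For $\alpha\geq0$, let $n_\alpha$ be the number of eigenvalues of $A$ with real part greater than $-\alpha$. The following bound places no restriction on $\dim\ell$.

\begin{thm}[Lower bound]\label{thm:lower}
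For every constant $A$ and every $\alpha\geq0$, there is a class on which each observer \eqref{eq:observer} with rate $\alpha$ has gain order at least $n_\alpha-1$.
\end{thm}

This is proved in Appendix~\ref{app:lower}. Together, the two theorems determine the growth of the gain order.

\begin{cor}[Linear growth of the gain order]\label{cor:order}
Let $\alpha>0$, and suppose that no eigenvalue of $A$ has real part $-\alpha$. Let $N^*$ be the least integer such that every class admits an observer \eqref{eq:observer} with rate $\alpha$ and gain order at most $N^*$. Then
\[
 n_\alpha-1\leq N^*\leq6n_\alpha+4.
\]
\end{cor}
\begin{proof}
Only the upper bound remains, and it is immediate if $n_\alpha=0$. Otherwise write $x=V_1x_1+V_2x_2$, where $V_1$ and $V_2$ have orthonormal columns spanning the spectral subspaces with real parts above and below $-\alpha$. Then $\dot x_j=A_jx_j$, and $C\in\U_A(\delta,\mu,M)$ implies $CV_1\in\U_{A_1}(\delta,\mu,M)$. Apply Theorem~\ref{thm:main}(a) to this pair with rate $2\alpha$, and put $\hat x=V_1\hat x_1$. The term $CV_2x_2$ is an output disturbance bounded by $ce^{-\alpha t}\|x(0)\|$. Variation of constants, as in Remark~\ref{rem:iss}, gives \eqref{eq:rate}.
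\end{proof}

\subsection{Constant gains}

When some positive rate is enough, the gain dynamics can disappear altogether. Let $n_u$ and $n_c$ be the numbers of eigenvalues of $A$ with positive and zero real part, respectively.

\begin{thm}[Constant-gain characterization]\label{thm:constant}
For a constant matrix $A$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Every class admits an observer \eqref{eq:observer} with gain order zero and a positive rate.
\item[(ii)] For every class, there is a constant $P=P^\top\succeq0$ such that the error equation of
\begin{equation}\label{eq:constant}
 \dot{\hat x}=A\hat x+PC(t)^\top(y-C(t)\hat x)
\end{equation}
is uniformly exponentially stable, with constants common to the class.
\item[(iii)] Either $n_u=0$, or $n_u=1$ and $n_c=0$.
\end{enumerate}
\end{thm}

The proof in Appendix~\ref{app:constant} gives $P$ in closed form up to one small parameter. Jordan blocks of any size are allowed on the imaginary axis. For nilpotent $A$, the proof uses only PE of $C$ on $\ker A$, which is the exact condition in Lemma~\ref{lem:berkane}. In contrast with \citet{CS10}, every entry of $C$ may vary independently.

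\section{Cascades with a constant measured subsystem}

The second class of \citet[Section~4]{Berkane26} is
\begin{equation}\label{eq:cascade}
 \dot\xi=A_o\xi+G(t)z,\qquad \dot z=Bz,\qquad y=\col(q,Dz),\qquad q=C_o\xi,
\end{equation}
with $\xi\in\R^m$, $z\in\R^n$, constant $A_o,C_o,B,D$, and $(A_o,C_o)$ observable. Its state matrix varies with time, so Section~3 does not apply directly.

Remove redundant components of $q$. By the dual of the canonical form of \citet{Brunovsky70}, constant changes of the coordinates of $\xi$ and $q$ give $C_o=C_b$ and $A_o=A_b+K_oC_b$. Here $A_b$ consists of integrator chains of lengths $\nu_1,\ldots,\nu_b$, with sum $m$, and $C_b$ selects the first state of each chain. For a chain of length $\nu$, let $G_1,\ldots,G_\nu$ be the corresponding rows of $G$. Following \citet{Berkane26}, set
\begin{equation}\label{eq:recursion}
 R_0:=0,\qquad R_j:=\dot R_{j-1}+R_{j-1}B+G_j,\quad 1\leq j\leq\nu.
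\end{equation}
Collect the rows $R_0,\ldots,R_{\nu-1}$ of all chains in $\mathcal R(t)\in\R^{m\times n}$, and the rows $R_\nu$ in $\Gamma(t)\in\R^{b\times n}$. Then $\eta:=\xi+\mathcal R(t)z$ satisfies
\begin{equation}\label{eq:eta}
 \dot\eta=A_b\eta+K_oq+E\Gamma(t)z,\qquad q=C_b\eta,
\end{equation}
where $E$ injects one input into the last state of each chain.

\begin{defn}[Regular cascade class]
Fix $A_o,C_o,B,D$, constants $\delta,\mu,M>0$, and a modulus of continuity $\omega$. The associated \emph{regular class} consists of the continuous $G$ such that $\mathcal R$ is well defined and continuously differentiable, $G,\mathcal R,\Gamma$ are bounded by $M$, $\Gamma$ has modulus $\omega$, and every solution of \eqref{eq:cascade} satisfies
\begin{equation}\label{eq:cascade-uo}
 \frac1\delta\int_t^{t+\delta}\|y(s)\|^2ds\geq\mu\|\col(\xi(t),z(t))\|^2,\qquad t\geq0.
\end{equation}
\end{defn}

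In particular, every UO cascade with $G\in\mathcal C_b^{\max_i\nu_i}$ belongs to a regular class.

\begin{thm}[Cascade observers]\label{thm:cascade}
Fix a regular class, and suppose that $\mathcal R(t)$ and $\Gamma(t)$ are available online. For every $\alpha>0$, there is an observer of order $m+8n+6$, with its auxiliary states initialized at zero, such that
\[
 \|\col(\xi-\hat\xi,z-\hat z)(t)\|\leq ce^{-\alpha t}\|\col(\xi-\hat\xi,z-\hat z)(0)\|,\qquad t\geq0,
\]
uniformly over the class. If $B$ satisfies Theorem~\ref{thm:constant}(iii), the same estimate holds for some $\alpha>0$ with an observer of order $m+n$ that has no gain states.
\end{thm}

The observer has two parts. The first is a high-gain observer \citep{GHO92},
\begin{equation}\label{eq:highgain}
 \dot{\hat\eta}=A_b\hat\eta+K_oq+E\Gamma\hat z+L_\kappa(q-C_b\hat\eta),\qquad
 \hat\xi=\hat\eta-\mathcal R\hat z,
\end{equation}
where the block of $L_\kappa$ for a chain of length $\nu$ has entries $\binom\nu j\kappa^j$, $1\leq j\leq\nu$. The second is \eqref{eq:linear-order} or \eqref{eq:constant} for the pair $(B,\col(D,\Gamma))$, with the unavailable innovation $\Gamma(z-\hat z)$ replaced by
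\begin{equation}\label{eq:innovation}
 \operatorname{diag}(\kappa^{\nu_1},\ldots,\kappa^{\nu_b})(q-C_b\hat\eta).
\end{equation}
Appendix~\ref{app:cascade} proves the estimate for all sufficiently large $\kappa$. A known input $v(t)$ in the equation for $z$ is handled by adding $v$ to $\dot{\hat z}$ and $\mathcal Rv$ to $\dot{\hat\eta}$, which leaves the error equations unchanged.

\section{Case study: range measurements without a Riccati equation}

\emph{Lifted model.}
Let a position $p\in\R^d$ obey $p^{(r)}=u(t)$, and let $y_i=\frac12\|p-b_i\|^2$ be measured for fixed anchors $b_1,\ldots,b_L$. Suppose that $u\in\mathcal C_b^{r-1}$ and that $u^{(r-1)}$ is uniformly continuous. We use the following facts from \citet[Section~5]{Berkane26}. The model lifts to \eqref{eq:cascade}, with a known input, where $z=\col(p-b_1,\dot p,\ldots,p^{(r-1)})$, the matrix $B$ is nilpotent, and $\xi$ is one integrator chain of length $2r-1$ with output $q=y_1$. Differences of the measurements supply $Dz$. The rows in \eqref{eq:recursion} are linear in $u,\ldots,u^{(r-1)}$ and have the regularity required above. Finally, the lifted system is UO exactly when
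\begin{equation}\label{eq:range-pe}
 u^{(r-1)}(t)^\top\ \text{is PE on}\ \operatorname{span}(b_2-b_1,\ldots,b_L-b_1)^\perp.
\end{equation}

\begin{prop}[Range observer without gain states]
Suppose that $u$ has the stated regularity, that \eqref{eq:range-pe} holds, and that $u,\ldots,u^{(r-1)}$ are available online. Then an observer of order $rd+2r-1$, with no gain states, estimates $p,\ldots,p^{(r-1)}$ with globally exponentially decaying error. Its constants can be chosen from any regular class containing the lifted system.
\end{prop}
\begin{proof}
The lifted system belongs to a regular class, and a nilpotent matrix satisfies Theorem~\ref{thm:constant}(iii). The second assertion of Theorem~\ref{thm:cascade} applies.
\end{proof}

\emph{The double integrator.}
For $r=2$, one has $\Gamma=[\dot u^\top,3u^\top]$. With $\tilde q:=y_1-\hat\eta_1$, the observer is
\[
 \dot{\hat\eta}_1=\hat\eta_2+3\kappa\tilde q,\qquad
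 \dot{\hat\eta}_2=\hat\eta_3+3\kappa^2\tilde q,\qquad
 \dot{\hat\eta}_3=\Gamma\hat z+\kappa^3\tilde q,
\]
\[
 \dot{\hat z}=B\hat z+\col(0,u)+P\bigl(D^\top(Dz-D\hat z)+\kappa^3\Gamma^\top\tilde q\bigr),\qquad
 P=\frac{\eps}{2\bar\mu}\begin{bmatrix}2&\eps\\ \eps&\eps^2\end{bmatrix}\otimes I_d.
\]
Here $\bar\mu$ is a lower bound in \eqref{eq:uo} for $(B,\col(D,\Gamma))$, and $P$ is given by \eqref{eq:P}. One first takes $\eps$ small and then $\kappa$ large. For $d=3$, this observer has $9$ states, whereas a Riccati observer for the same lift has $54$. The latter, however, needs neither $\dot u$ nor the excitation constants.

\section{Conclusion}

For a constant state matrix and a bounded measurable output matrix, UO permits arbitrarily fast estimation by a smooth observer of linear order. Among observers that are linear in the measurement, the worst-case number of gain states grows linearly with the number of modes to be corrected. A spectral condition decides when exponential convergence is possible on every class with no gain states. The designs with known constants carry over to uniformly regular cascades whose coupling derivatives are available.

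The exact gain order between $n_\alpha-1$ and $6n_\alpha+4$ is not determined here. It also remains to find how short the transient of a linear-order observer can be, and how much internal precision it requires.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both observers are concatenations of cycles of the following kind.

\begin{prop}[One cycle]\label{prop:cycle}
There is an integer $n_*=O(n^3)$, depending only on $n$, with the following property. Given $\U=\U_A(\delta,\mu,M)$ and $\eps_0\in(0,1)$, set $T:=3\delta n_*$. There is a system \eqref{eq:linear-order} on $[0,T]$ for which $f,F_a,L_a,K$ are smooth and vanish near $t=0$ and $t=T$, the matrices $F_a,L_a,K$ are bounded for $\|C\|\leq M$, and solutions exist on $[0,T]$ for every bounded measurable $C$. For $C\in\U$, it satisfies
\begin{equation}\label{eq:cycle-g}
 \|g(T)\|\leq\tfrac14(1+\|g(0)\|).
\end{equation}
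If in addition $\|g(0)\|\leq1$, then
\begin{equation}\label{eq:cycle-X}
 \|X(T)\|\leq\eps_0\|X(0)\|,\qquad
 \max_{0\leq t\leq T}\|\tilde x(t)\|\leq3e^{\|A\|T}\|X(0)\|.
\end{equation}
\end{prop}

\begin{proof}
Split the auxiliary states into registers,
\[
 g=\col(\zeta,\zeta',r,w),\qquad a=\col(\beta,\sigma,\tau),
\]
with $\zeta,\zeta'\in\R^{2n+2}$, $r,w,\beta\in\R^n$, and $\sigma,\tau\in\R$. Put $\theta:=e^{-At}\tilde x$ and $\Psi(t):=C(t)e^{At}$, so that $y-C\hat x=\Psi\theta$.

\emph{Step 1: elementary operations.}
Divide $[0,T]$ into $n_*$ phases of length $3\delta$. On each phase, choose a smooth $\chi\geq0$ that is supported in its interior, has integral one, and is at least $1/(3\delta)$ on its middle third. Each phase performs one of the operations below. Registers that are not mentioned remain constant, and $K=0$ except during a correction.
\begin{itemize}
\item \emph{Assign.} A register $R$ obeys $\dot R=k\chi(\Phi-R)$, where $k>0$. For a register of $g$, the target $\Phi$ is a bounded function of the other registers of $g$. For a register of $a$, it is zero. The new value is $e^{-k}R+(1-e^{-k})\Phi$. Several constants may be assigned in the same phase.
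\item \emph{Probe with $u$ into $(w,\sigma)$.} Here $u$ is a bounded function of $\zeta$ or $\zeta'$, and
\[
 \dot w=\chi\Psi^\top\Psi u,\qquad \dot\sigma=\chi(\Psi u)^\top(y-C\hat x).
\]
This adds $Su$ to $w$ and $(Su)^\top\theta$ to $\sigma$, where $S:=\int\chi\Psi^\top\Psi\,dt$. A probe into $(r,\beta_j)$ is defined in the same way.
\item \emph{Add.} One sets $\dot\tau=\chi\,\Phi(g)^\top\col(\beta,\sigma)$ with $\Phi$ bounded. This adds the indicated linear combination to $\tau$.
\item \emph{Correct coordinate $i$.} One sets $\dot{\hat x}=A\hat x+\chi e^{At}e_i\tau$. This replaces $\theta$ by $\theta-e_i\tau$.
\end{itemize}
The use of clocked phases and two alternating registers to iterate a map with a differential equation follows \citet{Branicky95}. By \eqref{eq:uo}, for $C\in\U$ the matrix $S$ of every phase belongs to $\mathcal S$, with
\[
 s_-:=\frac\mu3e^{-2\|A\|T},\qquad s_+:=s_-+M^2e^{2\|A\|T}.
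\]
The number of operations in Step 3 depends only on $n$, so $T$ and $s_\pm$ are fixed before any accuracy is chosen. Steps 2--4 describe an \emph{ideal cycle}, in which the functions are only continuous and $e^{-k}$ is replaced by zero. It has two parameters: $\eps\in(0,1/2]$ and the mesh $h$.

\emph{Step 2: encoding.}
The set $Y_n$ lies in finitely many affine subspaces of dimension $n$. Differences of its points therefore lie in finitely many linear subspaces of dimension at most $2n+1$. A generic linear map $\iota:\R^{n\times n}\to\R^{2n+1}$ is injective on each of them, and hence on $Y_n$. Fix such a map, and encode a weight and a matrix as
\[
 [\rho,W]:=\rho\col(1,\iota W),\qquad \rho\in[0,1],\quad W\in Y_n.
\]
These codes form a compact set. The weight is the first coordinate of the code. Where it is positive, $W$ is a continuous function of the code, because $Y_n$ is compact. When the weight is zero, the code is zero and no matrix needs to be specified.

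Let $\Delta_j(W)$ be the leading principal minor of order $j$, with $\Delta_0:=1$. Let $\gamma_j(W)\in\R^n$ be the gradient of $\Delta_j$ with respect to row $j$. It depends only on the first $j-1$ rows, and
\begin{equation}\label{eq:cofactor}
 \Delta_j(W)=e_j^\top W\gamma_j(W),\qquad e_j^\top\gamma_j(W)=\Delta_{j-1}(W).
\end{equation}
Let $c_0\geq1$ bound all $\|\gamma_j\|$ on the box $[-s_+,s_+]^{n\times n}$, and define
\[
 d_0:=1,\qquad d_j:=\frac{s_-d_{j-1}^2}{2c_0},\qquad
 W^\sharp:=\frac{\operatorname{adj}W}{\max\{\det W,d_n/2\}}.
\]
On the box, $W^\sharp$ is continuous and bounded by a constant $c_1$. None of these constants depends on $\eps$ or $h$.

\emph{Step 3: the sequence of operations.}
In each operation, $[\rho,W]$ and $[\rho,W']$ denote the contents of $\zeta$ and $\zeta'$, respectively, with $\rho$ taken from the register being read. Put $\bar\rho:=\min\{1,\rho/\eps\}$. For $i=1,\ldots,n$, take $u,\vartheta,\pi$ from Lemma~\ref{lem:round} and perform the following pass.
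\begin{enumerate}
\item Assign $\zeta\leftarrow[1,0]$, $\beta\leftarrow0$, and $\tau\leftarrow0$.
\item For $j=1,\ldots,n$, assign $r\leftarrow0$, probe with $\bar\rho\,\gamma_j(W)/c_0$ into $(r,\beta_j)$, and then, for $l=1,\ldots,n$:
\begin{enumerate}
\item assign $\zeta'\leftarrow[\rho,W']$, where $W'$ is $W$ with entry $(j,l)$ replaced by $r_l$;
\item assign $(w,\sigma)\leftarrow0$, and probe with $\bar\rho\,u(W')$ into $(w,\sigma)$;
\item assign $\zeta\leftarrow[\rho\vartheta(W',w),\pi(W',w)]$;
\item add $(\zeta_1'-\zeta_1)\sigma$ to $\tau$.
\end{enumerate}
\item Add $\rho\,e_i^\top W^\sharp\beta$ to $\tau$, and correct coordinate $i$.
\end{enumerate}
After the last pass, assign zero to all registers. The total number $n_*$ of phases is $O(n^3)$.

By induction, $\zeta$ always encodes a matrix of $Y_{n-1}$, the probe in item 2 gives $\|r\|\leq s_+$, and $\zeta'$ encodes a matrix of $Y_n$. The functions used are therefore needed only on closed sets determined by these conditions. They are bounded and continuous there. Indeed, decoding is continuous where $\rho>0$, and $\pi$ is continuous where $\vartheta>0$. At the remaining points, the undefined factor is bounded and is multiplied by $\rho$, $\bar\rho$, or $\rho\vartheta$, which tends to zero. By the Tietze extension theorem, each function extends to a bounded continuous function on the whole space of the registers that it reads. Every register is assigned before it is read, so the result of the ideal cycle does not depend on $g(0)$ or $a(0)$.

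\emph{Step 4: accuracy of the ideal cycle.}
Fix pass $i$ and arbitrary matrices $S\in\mathcal S$ for its probes. The vector $\theta$ is constant until the correction. Let $R$ be the matrix whose row $j$ is the value of $r^\top$ obtained for index $j$. Then $R$ lies in the box, $\|R\|\leq\sqrt n\,s_+$, and $\beta=R\theta$ in item 3.

Put $N:=n^2$. Let $1=\rho_0\geq\rho_1\geq\cdots\geq\rho_N$ be the successive weights in $\zeta$, and set $\rho_{N+1}:=0$. Let $w_1,\ldots,w_N$ be the vectors produced in 2(b). Set $w_{N+1}:=(W^\sharp R)^\top e_i$ for the final matrix $W$ if $\rho_N>0$, and $w_{N+1}:=0$ otherwise. Just before the correction,
\begin{equation}\label{eq:convex}
 \tau=\psi_i^\top\theta,\qquad \psi_i:=\sum_{\nu=1}^{N+1}(\rho_{\nu-1}-\rho_\nu)w_\nu.
\end{equation}
This is a convex combination, it does not depend on $\theta$, and all its vectors satisfy
\[
 \|w_\nu\|\leq c_2:=\sqrt n\,s_+\max\{3/s_-,c_1\}.
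\]
We claim that, for $h$ small enough in terms of $\eps$,
\begin{equation}\label{eq:claim}
 \rho_{\nu-1}\geq\eps\ \text{ and }\ \rho_\nu<\rho_{\nu-1}\quad\Longrightarrow\quad\|w_\nu-e_i\|\leq\eps.
\end{equation}
For $\nu\leq N$, the hypotheses give $\bar\rho=1$ and $\vartheta<1$, so Lemma~\ref{lem:round}(ii) applies.

For $\nu=N+1$, they give $\bar\rho=1$ throughout the pass. By Lemma~\ref{lem:round}(i), an inserted entry never leaves a fixed closed grid interval containing its original value. Its total displacement is thus at most $h$. In particular, when row $j$ is probed, the first $j-1$ rows of the stored matrix $W$ agree with those of $R$ to within $h$ in each entry. The polynomials $\gamma_j$ are Lipschitz on the box, so \eqref{eq:cofactor} gives
\[
 \Delta_j(R)=\frac{\gamma_j(R)^\top S\gamma_j(W)}{c_0}
 \geq\frac{s_-}{c_0}\|\gamma_j(R)\|^2-c_3h
 \geq\frac{s_-}{c_0}\Delta_{j-1}(R)^2-c_3h,
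\]
with $c_3$ independent of $\eps$ and $h$. If $c_3h\leq\min_jd_j$, induction yields $\Delta_j(R)\geq d_j$. The final matrix satisfies $\|W-R\|\leq nh$. For small $h$, it follows that $\det W\geq d_n/2$, that $W^\sharp=W^{-1}$, and that $\|W^\sharp R-I_n\|\leq c_1nh\leq\eps$. This proves \eqref{eq:claim}.

The terms of \eqref{eq:convex} with $\rho_{\nu-1}<\eps$ have total weight less than $\eps$, since their weights telescope. Consequently,
\[
 \|\psi_i-e_i\|\leq\eps_1:=(2+c_2)\eps.
\]
Pass $i$ multiplies $\theta$ by $I_n-e_i\psi_i^\top$. The matrices $I_n-e_ie_i^\top$ have norm at most one and product zero. Hence the $n$ passes multiply $\theta$ by a matrix of norm at most $(1+\eps_1)^n-1$. Choose $\eps$ so that this number is at most $\frac12\eps_0e^{-\|A\|T}$, and then choose $h$ as above. The ideal cycle gives $a(T)=0$ and $\|X(T)\|\leq\frac12\eps_0\|X(0)\|$. It also gives $\|\theta\|\leq2\|X(0)\|$ at the end of every phase.

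\emph{Step 5: smooth realization.}
For finite $k$, replace each extended function by its mollification at scale $1/k$. The new functions are smooth, retain their bounds, and converge locally uniformly as $k\to\infty$. The operations of Step 1 now define a system \eqref{eq:linear-order} with the stated smoothness and boundedness. Each phase is solved explicitly, so solutions exist for every bounded measurable $C$.

A phase transforms $g$ by a continuous function of $(g,S)$, and transforms $\col(\theta,a)$ by a matrix that depends continuously on $(g,S)$. These functions converge locally uniformly to those of the ideal cycle. There are finitely many phases and $\mathcal S$ is compact. Thus the matrices that carry $X(0)$ to $\col(\theta,a)$ at the phase ends converge to the ideal ones, uniformly over $\|g(0)\|\leq1$ and $C\in\U$. Within a phase, $\theta$ moves along a segment. Therefore \eqref{eq:cycle-X} holds for large $k$.

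Finally, each phase increases $\|g\|$ by at most a constant $c_4$ independent of $k$, and the last phase multiplies $g$ by $e^{-k}$. Hence $\|g(T)\|\leq e^{-k}(\|g(0)\|+n_*c_4)$, which gives \eqref{eq:cycle-g} for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Classes are invariant under forward time shifts. Cycles join smoothly because $f,F_a,L_a,K$ vanish near their endpoints.

\emph{Part (a).} Repeat the cycle with $\eps_0=e^{-\alpha T}$. By \eqref{eq:cycle-g}, one has $\|g(jT)\|\leq1$ for all $j\geq j_0$, where $j_0$ depends only on a bound for $\|g(0)\|$. Each later cycle contracts $X$ by $e^{-\alpha T}$. The linear equation for $X$ has bounded coefficients, so the first $j_0$ cycles and at most two incomplete cycles contribute a bounded factor. This proves \eqref{eq:ues}.

\emph{Part (b).} Put $t_1:=0$ and $t_{j+1}:=t_j+3jn_*$. On $[t_j,t_{j+1}]$, use the cycle for $\U_A(j,j^{-2},j)$ with $\eps_0=e^{-jt_{j+2}}$. If $C\in\U_A(\delta,\mu,M)$, its normalized Gramian on a window of length $j\geq\delta$ is at least $(\mu\delta/j)I_n$. Thus $C\in\U_A(j,j^{-2},j)$ for all large $j$. By \eqref{eq:cycle-g}, there is $j_0$ such that \eqref{eq:cycle-X} applies to every cycle $j\geq j_0$. For such $j$ and $t\in[t_{j+1},t_{j+2}]$,
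\[
 e^{\alpha t}\|\tilde x(t)\|\leq3e^{(\alpha+\|A\|-j)t_{j+2}}\|X(t_{j_0})\|,
\]
and the right side tends to zero as $j\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Histories that lead to the same gain state can be superposed. The next lemma records this fact.

\begin{lem}[Superposition of histories]\label{lem:hull}
Let \eqref{eq:observer} have rate $\alpha$ on a class $\U$, and let $0=t_0<t_1<\cdots$ tend to infinity. For each $k$, let $\mathcal C_k$ be a nonempty set of output matrices on $[t_k,t_{k+1})$. Suppose that all their concatenations belong to $\U$ and produce the same values $g(t_k)$. Then there are convex sets $\mathcal K_k\subset\R^n$ such that:
\begin{enumerate}
\item[(i)] $\mathcal K_0$ is the closed unit ball, and $\|v\|\leq ce^{-\alpha t_k}$ for $v\in\mathcal K_k$;
\item[(ii)] if $v\in\mathcal K_k$ and some $C\in\mathcal C_k$ satisfies $C(t)e^{A(t-t_k)}v\equiv0$, then $e^{A(t_{k+1}-t_k)}v\in\mathcal K_{k+1}$.
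\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal H_k$ be the convex hull of the pairs $(x(t_k),\ell(t_k))$ obtained from all concatenations and all $\|x(0)\|\leq1$. Put $\mathcal K_k:=\{v:(v,0)\in\mathcal H_k\}$. The error $x-H(t_k,g(t_k))\ell$ is the same linear function for all histories, so \eqref{eq:rate} extends to $\mathcal H_k$ and gives (i). For a fixed $C\in\mathcal C_k$, the trajectory of $g$ on $[t_k,t_{k+1}]$ does not depend on the history. The pair $(x,\ell)$ is therefore transported by one linear map, which sends $\mathcal H_k$ into $\mathcal H_{k+1}$. Starting from $(v,0)$ as in (ii), one has $y\equiv0$ and hence $\ell\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $d:=n_\alpha\geq2$. We use one output row and set any others to zero. Let $\mathcal V$ be the spectral subspace for the eigenvalues with real part greater than $-\alpha$. Choose an orthonormal basis $v_1,\ldots,v_n$ of $\R^n$ whose first $d$ vectors span $\mathcal V$, and choose $T>n$ so large that
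\begin{equation}\label{eq:growth}
 \|e^{AT}v\|\geq2(3n)^de^{-\alpha T}\|v\|,\qquad v\in\mathcal V.
\end{equation}
Put $\eta:=1/(2n)$. On the slot $[kT+j-1,kT+j)$, where $k\geq0$ and $1\leq j\leq n$, allow
\[
 C(t)=(v_j+\eta s)^\top e^{-A(t-kT)}.
\]
Here $s$ is any unit vector in $\mathcal V\cap v_j^\perp$ if $j\leq d$, and $s=0$ if $j>d$. Set $C=0$ on the rest of each period. The $n$ vectors $v_j+\eta s$ of a period form a matrix within distance $1/2$ of an orthogonal matrix. The unnormalized Gramian of each period is therefore at least $I_n/4$. All these output matrices belong to one class $\U$ with $\delta=2T$.

Suppose that an observer with rate $\alpha$ on $\U$ has gain order at most $d-2$. Consider the slots in chronological order. In a slot with $j\leq d$, for a given initial gain state, the final gain state is a continuous function of $s$ on a sphere of dimension $d-2$. By the Borsuk--Ulam theorem, a continuous map from this sphere to $\R^{d-2}$ takes the same value at some pair $\pm s$ \citep{Matousek03}. Retain only these two choices. The resulting family satisfies the hypotheses of Lemma~\ref{lem:hull}, with the slots and the intervals of zero output as its pieces.

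For such a slot and for $\theta\in\mathcal V$, define
\[
 \theta_\pm:=\theta\mp\bigl(\eta^{-1}(v_j^\top\theta)s+\eta(s^\top\theta)v_j\bigr)\in\mathcal V.
\]
Then $(v_j\pm\eta s)^\top\theta_\pm=0$, $\theta=(\theta_++\theta_-)/2$, and $\|\theta_\pm\|\leq3n\|\theta\|$. Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ in $\mathcal V$. By Lemma~\ref{lem:hull}(ii) and convexity, if the set $\mathcal K$ at the start of the slot contains $e^{A(j-1)}\mathcal B_\rho$, the set at its end contains $e^{Aj}\mathcal B_{\rho/(3n)}$. On the other pieces, all of $\mathcal V$ gives zero output and there is no loss. By \eqref{eq:growth} and induction, the set at time $kT$ contains $\mathcal B_\rho$ with $\rho=2^ke^{-\alpha kT}$. This contradicts Lemma~\ref{lem:hull}(i) for large $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
Statement (ii) implies (i) because \eqref{eq:constant} has gain order zero.

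\emph{(i) implies (iii).}
If $n_u\geq2$, Theorem~\ref{thm:lower} with $\alpha=0$ contradicts (i). It remains to exclude $n_u=1$ and $n_c\geq1$. In that case, let $v$ be a real eigenvector with eigenvalue $\lambda>0$, and choose $v_0\neq0$ and $T>0$ with $e^{AT}v_0=v_0$. Scale these vectors so that $v_\pm:=v_0\pm v$ lie in the unit ball.

On each period $[kT,(k+1)T)$, choose a sign and divide the period into $n-1$ equal slots. On slot $j$, use the single row $C(t)=\gamma_j^\top e^{-A(t-kT)}$, where $\gamma_1,\ldots,\gamma_{n-1}$ is a fixed orthonormal basis of $v_\pm^\perp$. The states at time $kT$ that give zero output during the period are the multiples of $v_\pm$. Moreover,
\[
 e^{AT}v_\pm=v_0\pm e^{\lambda T}v
\]
is parallel to neither $v_+$ nor $v_-$. Each of the four possible Gramians over two consecutive periods is thus positive definite. All sign sequences consequently belong to one class with $\delta=3T$.

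Lemma~\ref{lem:hull} applies to any observer with gain order zero and a positive rate on this class. Both $v_+$ and $v_-$ are convex combinations of $e^{AT}v_+$ and $e^{AT}v_-$. By induction, they belong to every $\mathcal K_k$, which contradicts Lemma~\ref{lem:hull}(i).

\emph{(iii) implies (ii).}
Write $x=V_1x_1+V_2x_2$, where the columns of $V_1$ and $V_2$ are bases of the spectral subspaces with nonnegative and negative real parts. Take $P=V_1P_1V_1^\top$, or $P=0$ if the first subspace is trivial. With $C_j:=CV_j$, the error satisfies
\[
 \dot{\tilde x}_1=(A_1-P_1C_1^\top C_1)\tilde x_1-P_1C_1^\top C_2\tilde x_2,\qquad
 \dot{\tilde x}_2=A_2\tilde x_2.
\]
The matrix $A_2$ is Hurwitz, and $C_1$ ranges over a subset of a fixed class for $A_1$. It suffices to treat this pair, so we drop the subscript and denote its class constants by $\delta,\mu,M$. If $n_u=1$ and $n_c=0$, the state is scalar and the window averages of $\|C\|^2$ have a uniform positive lower bound. Any sufficiently large $P$ then works.

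Otherwise, all eigenvalues lie on the imaginary axis. Choose $V_1$ so that $A=\Omega+J$ is in real Jordan form, with $\Omega$ skew-symmetric, $J$ nilpotent, and $\Omega J=J\Omega$. The space is an orthogonal sum of $\Omega$-invariant subspaces $\mathcal V_j$, $j\geq0$, where $\mathcal V_0=\ker J$ and $J\mathcal V_j\subseteq\mathcal V_{j-1}$ for $j\geq1$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_0$. For $\eps\in(0,1]$, let $D_\eps$ act as $\eps^j$ on $\mathcal V_j$. Then $D_\eps^{-1}JD_\eps=\eps J$ and $\|D_\eps-\Pi\|\leq\eps$.

The pair $(J,\Pi)$ is observable, since for $v\neq0$ the last nonzero vector $J^kv$ belongs to $\mathcal V_0$. Hence
\[
 Q:=\int_0^\infty e^{-s}e^{-J^\top s}\Pi e^{-Js}\,ds\succ0,\qquad Q+J^\top Q+QJ=\Pi.
\]
This is the Lyapunov equation of \citet{GHO92}, which we combine with a low-gain scaling as in \citet{CS10}. The matrix $\Omega$ commutes with $J,J^\top,\Pi,D_\eps$, and therefore with $Q$. Set
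\begin{equation}\label{eq:P}
 P:=\frac{\eps}{2\mu}D_\eps Q^{-1}D_\eps,
\end{equation}
and write $\tilde x=e^{\Omega t}D_\eps v$ and $\Psi:=Ce^{\Omega t}D_\eps$. With $V:=v^\top Qv$, one obtains
\[
 \dot v=\eps\Bigl(J-\frac1{2\mu}Q^{-1}\Psi^\top\Psi\Bigr)v,\qquad
 \dot V=\eps\Bigl(-V+\|\Pi v\|^2-\frac1\mu\|\Psi v\|^2\Bigr).
\]
For $s\in[t,t+\delta]$, we have
\[
 \|v(s)-v(t)\|+\|\Psi(s)v(s)-C(s)e^{\Omega s}\Pi v(t)\|\leq c\eps\|v(t)\|,
\]
with $c$ independent of $t$, $C$, and $\eps$. The function $s\mapsto e^{\Omega s}\Pi v(t)$ solves $\dot x=Ax$ and has constant norm. Thus \eqref{eq:uo} gives
\[
 \int_t^{t+\delta}\|C(s)e^{\Omega s}\Pi v(t)\|^2ds\geq\mu\delta\|\Pi v(t)\|^2.
\]
Integrating $\dot V$ now yields $V(t+\delta)\leq(1-\eps\delta+c\eps^2)V(t)$. For small $\eps$, this proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

\begin{proof}
\emph{The reduced pair.}
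This step is the necessity argument of \citet[Appendix~C]{Berkane26}. Fix $t$ and $z(t)$, and choose $\xi(t)$ so that $\eta(t)=0$. By \eqref{eq:eta}, the integral of $\|q\|^2$ on $[t,t+\delta]$ is at most a fixed multiple of that of $\|\Gamma z\|^2$. Hence \eqref{eq:cascade-uo} places $\col(D,\Gamma)$ in a class $\U_B(\delta,\bar\mu,\bar M)$ determined by the regular class.

For this class, take the observer of Theorem~\ref{thm:main}(a) with rate $2\alpha$. For the second assertion, take \eqref{eq:constant} and let $2\alpha>0$ be its rate. Put $\tilde z:=z-\hat z$, and let $X$ be $\col(\tilde z,a)$ or $\tilde z$, respectively. With the exact innovation, $\dot X=\mathcal A(t)X$, where $\mathcal A$ is bounded and its transition matrix is bounded by $ce^{-2\alpha(t-s)}$. The gain states do not depend on the innovation. Below, $c$ is independent of $\kappa$ and of the member of the regular class.

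\emph{The approximate innovation.}
In a chain of length $\nu$, set $\chi_j:=\kappa^{\nu-j+1}(\eta_j-\hat\eta_j)$. Equations \eqref{eq:eta} and \eqref{eq:highgain} give
\[
 \dot\chi=\kappa(\Lambda\chi+E\Gamma\tilde z),\qquad \Lambda:=A_b-L_1C_b.
\]
All eigenvalues of $\Lambda$ equal $-1$. The last row of each chain gives $E^\top\Lambda=-C_b$, so $-C_b\Lambda^{-1}E=I_b$. The signal \eqref{eq:innovation} is $C_b\chi$. Therefore
\[
 \dot X=\mathcal A(t)X+\mathcal B(t)(C_b\chi-\Gamma\tilde z),
\]
with $\mathcal B$ bounded.

Let $\Gamma_\kappa(t):=\kappa\int_t^{t+1/\kappa}\Gamma(s)ds$ and $\omega_\kappa:=\omega(1/\kappa)$. Then $\|\Gamma-\Gamma_\kappa\|\leq\omega_\kappa$ and $\|\dot\Gamma_\kappa\|\leq\kappa\omega_\kappa$. For $\psi:=\chi+\Lambda^{-1}E\Gamma_\kappa\tilde z$, one finds
\[
 C_b\chi-\Gamma\tilde z=C_b\psi+(\Gamma_\kappa-\Gamma)\tilde z,\qquad
 \dot\psi=\kappa\Lambda\psi+\kappa E(\Gamma-\Gamma_\kappa)\tilde z+\Lambda^{-1}E\frac{d}{dt}(\Gamma_\kappa\tilde z).
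\]
Consequently, for large $\kappa$,
\[
 \|\dot X-\mathcal AX\|\leq c(\|\psi\|+\omega_\kappa\|X\|),\qquad
 \|\dot\psi-\kappa\Lambda\psi\|\leq c\bigl((1+\kappa\omega_\kappa)\|X\|+\|\psi\|\bigr).
\]
Let $\bar X$ and $\bar\psi$ be the suprema of $e^{\alpha s}\|X(s)\|$ and $e^{\alpha s}\|\psi(s)\|$ on $[0,t]$. Since $\|e^{\kappa\Lambda s}\|\leq ce^{-\kappa s/2}$, variation of constants gives, for $\kappa\geq4\alpha$,
\[
 \bar X\leq c\bigl(\|X(0)\|+\bar\psi+\omega_\kappa\bar X\bigr),\qquad
 \bar\psi\leq c\bigl(\|\psi(0)\|+(\kappa^{-1}+\omega_\kappa)\bar X+\kappa^{-1}\bar\psi\bigr).
\]
As $\kappa\to\infty$, both $\kappa^{-1}$ and $\omega_\kappa$ tend to zero. For large $\kappa$, the two inequalities therefore imply $\bar X+\bar\psi\leq c(\|X(0)\|+\|\psi(0)\|)$, independently of $t$. Once $\kappa$ is fixed, the linear map between $(\psi,\tilde z)$ and $(\xi-\hat\xi,\tilde z)$ and its inverse are uniformly bounded. Together with $a(0)=0$, this proves the error estimate. Equation~\eqref{eq:highgain} adds $m$ states to the reduced observer, which gives the stated orders.
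\end{proof}

\end{document}
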